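# Optimal Aggregated Regret for Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget maximisation of a Gaussian process sample on $[0,1]^d$ when each query returns a noisy average over a cell of a hierarchical partition. Zhang, Tsuchida and Ong introduced this problem, and their regret bound decays no faster than $N^{-1/2}$ in the budget $N$. We show that the optimal expected regret is $\Theta(N^{-1+1/\nu})$ for Matérn kernels with $\nu>2$, and $\Theta\big((\log N)^2/(N\log\log N)\big)$ for the squared exponential kernel. For $1<\nu\le2$ it is $N^{-1/2+o(1)}$. These rates hold in every fixed dimension and for every choice of representative points. The lower bounds allow point queries, so the same rates are optimal for the Bayesian simple regret of ordinary noisy Gaussian process optimisation.

## 1 Introduction

In a bandit problem with aggregated feedback, an agent makes $N$ noisy measurements of local averages of an unknown function $f$ and then recommends a region. Its *aggregated regret* is the gap between the maximum of $f$ and the average over that region.

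For $f$ drawn from a Gaussian process (GP), Zhang, Tsuchida and Ong (2022) proposed the algorithm GPOO. With geometrically shrinking cells, their main theorem gives regret $O((\log N/N)^{1/(d'+2)})$ at a fixed confidence level, where $d'\ge0$ is a near-optimality dimension of the sample path. If $f$ is $C^2$ with an interior maximiser, its $\epsilon$-optimal set contains a ball of radius $c\sqrt\epsilon$. Then $d'\ge d/2$, and the exponent is at most $2/(d+4)$.

More is known for point feedback. The best bounds on expected regret that we know follow by dividing the cumulative regret bounds of Zheng (2026) by $N$. This route cannot pass $N^{-1/2}$, because cumulative regret is $\Omega(\sqrt N)$. We pass that barrier and determine the exact order.

| | Matérn, $\nu>2$ | Squared exponential (SE) |
|---|---|---|
| GPOO bound, at best (interior maximiser) | $(\log N/N)^{2/(d+4)}$ | $(\log N/N)^{2/(d+4)}$ |
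| From Zheng (2026), point feedback | $\tilde O(N^{-1/2})$ | $O(N^{-1/2}\log\log N)$ |
| This paper, either feedback | $\Theta(N^{-1+1/\nu})$ | $\Theta\Big(\dfrac{(\log N)^2}{N\log\log N}\Big)$ |

The GPOO theorem is stated for any kernel satisfying a tail bound on the derivatives of $f$. We treat the two kernel families given there as examples, on the full cube.

Our **contributions** are (i) a two-phase algorithm that attains these rates from aggregated feedback (§3 and Theorem 1), (ii) matching lower bounds under the GP prior for all adaptive algorithms (Theorem 2), and (iii) an inequality that bounds expected regret by posterior variances of increments (Proposition 2).

## 2 Formulation and Preliminaries

### 2.1 Motivation

**Values and slopes.** Optimistic algorithms bound regret by a confidence interval for a function value, whose width is at least of order $N^{-1/2}$. A good recommendation needs only the location of the maximum. Near a quadratic peak, an error $\epsilon$ in the slope costs about $\epsilon^2$.

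**Rare sample paths.** This heuristic fails when the peak is nearly flat or two peaks nearly tie. Such paths contribute to the expected regret, as do paths whose maximiser is near the boundary. For the SE kernel, the latter raise the rate by a factor $\log\log N$.

### 2.2 Problem setting

Let $\mathcal X=[0,1]^d$. The nodes of a known $K$-ary tree are *cells* $Q\subset\mathcal X$, and the cells at each depth partition $\mathcal X$. Each cell carries a known probability measure $\pi_Q$ on $Q$. Write $A_Qu=\int u\,d\pi_Q$. In round $t$ the agent chooses a cell $Q_t$ and observes
$$Y_t=A_{Q_t}f+\epsilon_t,\qquad \epsilon_t\overset{\text{iid}}{\sim}\mathcal N(0,\sigma^2),\quad\sigma>0.$$
In Zhang, Tsuchida and Ong (2022), $\pi_Q$ is uniform on $S$ representative points, and $S=1$ is point feedback. Our model also covers averages by integration over the cell.

**Assumption 1 (Shrinking cells).** The largest diameter of a cell at depth $h$ tends to zero as $h\to\infty$.

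Write $M(u)=\max_{\mathcal X}u$ and $f^*=M(f)$.

**Definition 1 (Aggregated regret).** If the agent recommends the cell $\hat Q$ after $N$ rounds, then $R_N=f^*-A_{\hat Q}f$.

Expectations include the prior. We write $|\cdot|$ for the Euclidean norm, and
$$\|u\|_B=\sup_B|u|,\qquad \mathcal X_\Delta=\{x\in\mathcal X:f(x)\ge f^*-\Delta\},\qquad L=\log N.$$
Throughout, $N$ is sufficiently large and ties are broken measurably. Positive constants $c,C$ may change between lines. They depend on $d$, $\sigma$, the kernel and any subscripted parameters, but not on the tree or the measures $\pi_Q$.

### 2.3 Gaussian processes

**Assumption 2.** The function $f$ is the restriction to $\mathcal X$ of a centred stationary GP on $\mathbb R^d$ with known kernel $k$ and $k(x,x)=1$. Either $k(x,y)=\exp(-|x-y|^2/2\ell^2)$, or $k$ is a Matérn kernel with $\nu>1$, whose spectral density is proportional to $(2\nu/\ell^2+|\omega|^2)^{-\nu-d/2}$.

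Let $(\mathcal H,\|\cdot\|_k)$ be the reproducing kernel Hilbert space (RKHS) of $k$ on $\mathcal X$. We use the following standard facts (Bogachev 1998; Adler and Taylor 2007; Wendland 2005; Steinwart, Hush and Scovel 2006).

**(G1) The RKHS.** The space $\mathcal H$ consists of restrictions from the RKHS on $\mathbb R^d$, normed by the smallest extension. For Matérn kernels, that RKHS is $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm. Hence $\mathcal H$ contains all polynomials, and $\|\phi((\cdot-z)/s)\|_k\le C_\phi s^{-\nu}$ for $\phi\in C_c^\infty$ and $s\le1$. For SE, the functions $k(x,0)\prod_i x_i^{j_i}/(\ell^{j_i}\sqrt{j_i!})$ form an orthonormal basis.

**(G2) Path regularity.** Let $\beta\in(0,1]$ and $j+\beta<\nu$, with $\nu=\infty$ for SE. On any compact cube, the Hölder norm $\|f\|_{C^{j,\beta}}$ is finite and has Gaussian tails.

**(G3) Sudakov–Fernique.** Let $X,X'$ be centred continuous GPs on a compact set, with $\mathbb E(X_x-X_y)^2\le\mathbb E(X'_x-X'_y)^2$ for all $x,y$. Then $\mathbb E\max(u+X)\le\mathbb E\max(u+X')$ for every deterministic continuous $u$.

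**(G4) Cameron–Martin.** For $g\in\mathcal H$ and measurable $F\ge0$, we have $\mathbb EF(f+g)=\mathbb E[F(f)e^{W(g)-\|g\|_k^2/2}]$, where $W(g)\sim\mathcal N(0,\|g\|_k^2)$.

**(G5) Splitting.** If $\tau^2\sum_i\|g_i\|_k^2\le1$, then $k-\tau^2\sum_ig_i\otimes g_i$ is a covariance. We may therefore write $f=f_0+\sum_i\zeta_ig_i$, with the $\zeta_i$ i.i.d. $\mathcal N(0,\tau^2)$ and independent of $f_0$.

We also use the Markov and Bernstein inequalities (DeVore and Lorentz 1993). For a polynomial $p$ of degree at most $m$ and $t\in[0,1]$,
$$|p'(t)|\le\min\Big\{2m^2,\frac m{\sqrt{t(1-t)}}\Big\}\|p\|_{[0,1]}.\tag{1}$$

## 3 Algorithm: GPLC

Gaussian Process Localise-and-Contrast (GPLC) uses half of its budget to find a small set $U$ that is likely to contain the maximiser. It uses the other half to estimate the *contrasts* $f(x)-f(y)$ on $U$.

### 3.1 Gaussian process posterior update

Given the history $\mathcal F_t$, the function $f$ is Gaussian with mean $\mu_t$. Its covariance is the same as if $Q_1,\dots,Q_t$ had been fixed in advance. This also holds at bounded stopping times.

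By the Woodbury identity, the posterior covariance operator on $\mathcal H$ is $(I+\sigma^{-2}\sum_{j\le t}A_{Q_j}^*A_{Q_j})^{-1}$. So if $\Lambda$ is an evaluation, a contrast or a partial derivative at a point, then
$$\operatorname{sd}(\Lambda f\mid\mathcal F_t)=\sup_{g\in\mathcal G_t}|\Lambda g|,\qquad\mathcal G_t=\Big\{g\in\mathcal H:\|g\|_k^2+\sigma^{-2}\sum_{j\le t}(A_{Q_j}g)^2\le1\Big\}.\tag{2}$$

### 3.2 Probes and function variation

Let $\Pi_m$ be the polynomials of total degree at most $m$. Set
$$\text{Matérn: }\ m=\lfloor\nu\rfloor,\quad r=N^{-1/(2\nu)};\qquad\qquad\text{SE: }\ m=\lceil3L/\log L\rceil,\quad r=m^{-d-6}.$$
In both cases let $q=4dm^2$.

Cut a closed axis-parallel cube $B\subset\mathcal X$ of side $s$ into $q^d$ equal subcubes. For each subcube, take the shallowest cell that contains its centre and has diameter less than $s/(2q)$. This cell lies inside the subcube. The resulting $q^d$ cells are the *probes* $\mathcal P(B)$.

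**Lemma 1.**

(a) Every $p\in\Pi_m$ satisfies $\|p\|_B\le2\max_{Q\in\mathcal P(B)}|A_Qp|$. Every linear functional on $\Pi_m$ with $|\Lambda p|\le a\|p\|_B$ can be written as $\sum_{Q\in\mathcal P(B)}w_QA_Q$ with $\|w\|_1\le2a$.

(b) Suppose each probe of $B$ has been sampled at least $n\ge1$ times by round $t$, and let $g\in\mathcal G_t$. For Matérn kernels,
$$\|g\|_B+s\|\nabla g\|_B\le C(n^{-1/2}+s^\nu).$$
For SE and $B=\mathcal X$, there is $p\in\Pi_m$ with $\|p\|_{\mathcal X}\le Cn^{-1/2}$ and $\|g-p\|_{\mathcal X}+\|\nabla(g-p)\|_{\mathcal X}\le1/N$.

**Algorithm 1 (GPLC).** Below, $\mu$ is the current posterior mean.

*Matérn kernels.*

1. **Localise.** Set $\mathcal A_0=\{\mathcal X\}$ and $s_j=2^{-j}$. Run the following levels $j=0,1,\dots$, stopping before the first level that would bring the number of samples above $N/2$.
   - Sample every probe of every $B\in\mathcal A_j$ exactly $\lceil s_j^{-2\nu}\rceil$ times.
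   - Let $z$ maximise $\mu$ over $\bigcup\mathcal A_j$.
   - Keep the cubes with $\max_B\mu\ge\mu(z)-2Ls_j^\nu$. Their dyadic children form $\mathcal A_{j+1}$.
2. **Contrast.** Let $U\subset\mathcal X$ be a cube of side $2r$ that contains all points of $\mathcal X$ within distance $r$ of the last $z$. Sample every probe of $U$ exactly $\lfloor N/(2q^d)\rfloor$ times.

*SE kernel.* Put $\Delta_{\rm SE}=4L^{d+3}/\sqrt N$.

1. **Localise.** Sample every probe of $\mathcal X$ exactly $\lfloor N/(2q^d)\rfloor$ times. Let $z$ maximise $\mu$. Let $z'$ be a point of $\hat{\mathcal X}=\{\mu\ge\mu(z)-\Delta_{\rm SE}/2\}$ farthest from $z$.
2. **Contrast.** Let $U$ be the set of points of $\mathcal X$ within distance $r$ of $z$ or $z'$. Consider the $2d+1$ functionals $\partial_ip(z)$, $\partial_ip(z')$ and $p(z)-p(z')$ on $\Pi_m$. Write each nonzero one as $\sum_{Q\in\mathcal P(\mathcal X)}w_QA_Q$ with $\|w\|_1$ minimal, and sample each $Q$ a further $\lfloor N|w_Q|/((4d+2)\|w\|_1)\rfloor$ times.

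*Both cases.* Spend any remaining rounds on the root. **Return** a cell of diameter at most $1/N$ that contains a maximiser of $\mu_N$ over $\mathcal X$.

**Remark 1 (Comparison to GPOO).** GPOO samples cells all the way down to the depth at which it recommends. GPLC combines averages over much coarser cells to recover slopes, so the recommended cell need not have been sampled.

**Remark 2 (Computation).** We assume that posterior means are maximised exactly. Our results concern the number of queries, and we make no claim about running time.

## 4 Theoretical Analysis for Aggregated Regret

Proposition 2 splits the regret into the cost of restricting to $U$ and the uncertainty of contrasts on $U$. Lemmas 3–7 bound these two terms, and Lemmas 8 and 9 give the lower bound. All proofs are in the supplementary material.

We first define a confidence event $\xi$. For Matérn kernels, it says that $|f-\mu|\le Ls_j^\nu$ on $\bigcup\mathcal A_j$ after the samples of every executed level $j$. For SE, it says that $\|f-\mu\|_{\mathcal X}\le\Delta_{\rm SE}/4$ after the first phase.

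**Lemma 2.** $\mathbb P(\xi^c)\le N^{-2}$.

For a deterministic $\gamma\in C^1[0,1]$ and an independent $Z\sim\mathcal N(0,I_d)$, define
$$X_\gamma(x)=\sum_{i=1}^dZ_i\gamma(x_i),\qquad\mathcal E(\gamma)=\int_0^1\gamma'(t)^2\,dt.$$
Adding $X_\gamma$ to $f$ changes the expected maximum only at second order.

**Proposition 1.** $\mathbb EM(f+X_\gamma)\le\mathbb Ef^*+C\mathcal E(\gamma)$.

**Proposition 2.** For any sampling rule, let $U\subset\mathcal X$ be a nonempty compact $\mathcal F_N$-measurable set. Suppose that, almost surely,
$$\operatorname{Var}(f(x)-f(y)\mid\mathcal F_N)\le\sum_i(\gamma(x_i)-\gamma(y_i))^2\quad\text{for all }x,y\in U.\tag{3}$$
Then
$$\mathbb E[f^*-M(\mu_N)]\le2\,\mathbb E\big[f^*-\max_Uf\big]+C\mathcal E(\gamma).$$

The next estimates take the place of a near-optimality dimension.

**Lemma 3.** For all $\Delta,s>0$, we have $\mathbb P(\operatorname{diam}\mathcal X_\Delta\ge s)\le C\Delta/s^2$. In particular, the maximiser $x^*$ is almost surely unique.

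For dyadic $s\le1$, let $V(\Delta,s)$ be the number of closed dyadic cubes of side $s$ in $\mathcal X$ that meet $\mathcal X_\Delta$.

**Lemma 4.** Let $k$ be Matérn, $p\ge0$ an integer and $\kappa>0$. If $0<\Delta\le\kappa s^\nu/\sqrt{\log(e/s)}$, then $\mathbb EV(\Delta,s)^p\le C_{p,\kappa}$.

**Lemma 5.** For Matérn kernels, the last point $z$ of the first phase satisfies $\mathbb E[f^*-f(z)]\le CL^{d+3/2}/\sqrt N$. For every $\epsilon>0$, it also satisfies $\mathbb P(f^*-f(z)>N^{-1/2+\epsilon})\le C_\epsilon N^{-2}$.

To obtain exact rates, we need sharper control of near ties than Lemma 3 provides.

**Lemma 6.**

(a) Let $k$ be Matérn with $\nu>2$. Put $\eta=\min(1,\nu-2)/8$ and $\Delta=r^{\nu-\eta}$. The probability that some $y\in\mathcal X_\Delta$ has $|y-x^*|\ge r$ is at most $Cr^{\nu-2+\eta}$.

(b) Let $k$ be SE and $\Delta>0$. The probability that $\mathcal X_\Delta$ contains three points at mutual distances at least $r$ is at most $C\Delta^2r^{-6d-4}$.

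Define the rate
$$\varepsilon_N=N^{-1+1/\nu}\quad(\text{Matérn, }\nu>2),\qquad\varepsilon_N=\frac{(\log N)^2}{N\log\log N}\quad(\text{SE}).$$

**Lemma 7.** In these two cases, the set $U$ of GPLC satisfies $\mathbb E[f^*-\max_Uf]\le C\varepsilon_N$. It also satisfies (3) for a deterministic $\gamma$ with $\mathcal E(\gamma)\le C\varepsilon_N$.

**Theorem 1 (Upper bound).** Under Assumptions 1 and 2, for SE and for Matérn kernels with $\nu>2$, GPLC satisfies
$$\mathbb ER_N\le C\varepsilon_N.$$
For $1<\nu\le2$, it satisfies $\mathbb ER_N\le C(\log N)^{d+3/2}/\sqrt N$.

We turn to the lower bound. Fix $\beta\in(0,1]$ with $1+\beta<\nu$, taking $\beta=1$ for SE and for $\nu>2$. Constants may now depend on $\beta$. Let $\Gamma(u)$ be the $\beta$-Hölder seminorm of $\partial_1u$ on $\mathcal X$.

**Lemma 8.** There is a constant $\Gamma_0$ such that $\mathbb P(x^*\in B,\ \Gamma(f)\le\Gamma_0)\ge c\operatorname{vol}(B)$ for every Borel set $B\subset\mathcal X$.

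**Lemma 9.** After any $N$ queries to probability measures on $\mathcal X$, let $v(x)=\operatorname{sd}(\partial_1f(x)\mid\mathcal F_N)$. For Matérn kernels, $v(x)\ge cr^{\nu-1}$ on $\mathcal X$. For SE, with $n=\lfloor L/(4\log L)\rfloor$, we have $v(x)\ge cn/\sqrt{Nx_1}$ whenever $1/n\le x_1\le3/4$.

**Theorem 2 (Lower bound).** Under Assumption 2, consider any adaptive, possibly randomised algorithm that may query and recommend arbitrary probability measures on $\mathcal X$, including point masses. For SE and for Matérn kernels with $\nu>2$,
$$\mathbb ER_N\ge c\,\varepsilon_N.$$
For $1<\nu\le2$ and every $\epsilon>0$, we have $\mathbb ER_N\ge c_\epsilon N^{-1/2-\epsilon}$. The constants do not depend on the algorithm.

**Corollary 1 (Geometrically shrinking cells).** Suppose that cells at depth $h$ have diameter $O(\rho^h)$ with $\rho<1$. Let $k$ be SE or Matérn with $\nu>2$. For every $\theta\in(0,1)$, GPLC has $R_N\le C\varepsilon_N/\theta$ with probability at least $1-\theta$. The cells it queries have depth at most
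$$\frac{\log N}{2\nu\log(1/\rho)}+O(1)\quad(\text{Matérn}),\qquad\frac{2\log\log N}{\log(1/\rho)}+O(1)\quad(\text{SE}).$$

## 5 Related Work

We discuss GP bandits, aggregated feedback and estimation of a maximiser, and then the sources of our techniques.

**Gaussian process bandits.** Srinivas et al. (2010) bounded regret through information gain. Scarlett (2018) showed that Bayesian cumulative regret in one dimension has order $\sqrt N$ up to logarithms. Iwazaki (2025) and Takeno and Iwazaki (2026) obtained $\tilde O(\sqrt N)$ with high probability in any dimension, and Zheng (2026) obtained it in expectation. For Bayesian simple regret, the order is $N^{-1/2}$ up to logarithms for Brownian motion (Wang, Tan and Scarlett 2020), and $1/N$ for finitely many arms under a regular prior (Komiyama et al. 2021).

**Aggregated feedback.** The model and Definition 1 are due to Zhang, Tsuchida and Ong (2022), who build on Munos (2014) and Shekhar and Javidi (2018). Zhang et al. (2024) study feedback given by conditional expectations.

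**Estimating a maximiser.** The exponent $1-1/\nu$ is the classical minimax exponent for strongly concave functions of Hölder smoothness $\nu$ (Polyak and Tsybakov 1990). Belitser, Ghosal and van Zanten (2012) localise and then fit a polynomial on a window of width $N^{-1/(2\nu)}$, and our two-phase structure follows theirs. Applied path by path, their results give regret $N^{-1+1/\nu+\epsilon}$, or $N^{-1+\epsilon}$ for SE, in probability when the maximiser is interior and nondegenerate. They do not give a bound in expectation over the prior, the exact order, or a lower bound under the prior.

**Techniques.**

- Lemma 1(a) is the norming-set argument of Jetter, Stöckler and Ward (1999). Sampling in proportion to $|w_Q|$ is the allocation of Elfving (1952).
- Expected counts of near-optimal points or cells appear in Grill, Valko and Munos (2018) and Zheng (2026). Lemma 4 bounds all moments, at a different scale.
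- Zheng (2026) also uses polynomials of degree about $\log N/\log\log N$ for SE, and reports a result of Ota on the diameter of near-maximiser sets. We do not claim Lemma 3 as new.
- Lemma 6(a) is a computation of Kac–Rice type (Adler and Taylor 2007).
- Lemma 8 uses stationarity in the spirit of Samorodnitsky and Shen (2013).
- The Matérn test functions in Lemma 9 are bumps, as in Scarlett, Bogunovic and Cevher (2017).

## 6 Conclusion and future work

We determined the optimal expected aggregated regret up to constants for the SE kernel and for Matérn kernels with $\nu>2$. At this precision, aggregated feedback is as informative as point feedback. For $1<\nu\le2$ we determined the exponent only. The exact order in that range, the dependence of the constants on $d$, and adaptation to an unknown kernel remain open.

## References

- Adler, R. J.; Taylor, J. E. 2007. *Random Fields and Geometry.* Springer.
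- Belitser, E.; Ghosal, S.; van Zanten, H. 2012. Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. *Ann. Statist.* 40(6): 2850–2876.
- Bogachev, V. I. 1998. *Gaussian Measures.* AMS.
- DeVore, R. A.; Lorentz, G. G. 1993. *Constructive Approximation.* Springer.
- Elfving, G. 1952. Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23.
- Grill, J.-B.; Valko, M.; Munos, R. 2018. Optimistic optimization of a Brownian. *NeurIPS.*
- Iwazaki, S. 2025. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. arXiv:2506.01393.
- Jetter, K.; Stöckler, J.; Ward, J. D. 1999. Error estimates for scattered data interpolation on spheres. *Math. Comp.* 68.
- Komiyama, J.; Ariu, K.; Kato, M.; Qin, C. 2021. Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885.
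- Munos, R. 2014. From bandits to Monte-Carlo tree search. *Found. Trends Mach. Learn.* 7(1).
- Polyak, B. T.; Tsybakov, A. B. 1990. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems Inform. Transmission* 26(2).
- Samorodnitsky, G.; Shen, Y. 2013. Is the location of the supremum of a stationary process nearly uniformly distributed? *Ann. Probab.* 41.
- Scarlett, J. 2018. Tight regret bounds for Bayesian optimization in one dimension. *ICML.*
- Scarlett, J.; Bogunovic, I.; Cevher, V. 2017. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT.*
- Shekhar, S.; Javidi, T. 2018. Gaussian process bandits with adaptive discretization. *Electron. J. Stat.* 12(2).
- Srinivas, N.; Krause, A.; Kakade, S.; Seeger, M. 2010. Gaussian process optimization in the bandit setting. *ICML.*
- Steinwart, I.; Hush, D.; Scovel, C. 2006. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* 52.
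- Takeno, S.; Iwazaki, S. 2026. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.
- Wang, Z.; Tan, V. Y. F.; Scarlett, J. 2020. Tight regret bounds for noisy optimization of a Brownian motion. arXiv:2001.09327.
- Wendland, H. 2005. *Scattered Data Approximation.* Cambridge University Press.
- Zhang, M.; Tsuchida, R.; Ong, C. S. 2022. Gaussian process bandits with aggregated feedback. *AAAI.* arXiv:2112.13029.
- Zhang, M.; et al. 2024. Indirect query Bayesian optimization with integrated feedback. arXiv:2412.13559.
- Zheng, Y. 2026. Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358.

# Supplementary Materials

## A Supplementary Theoretical Analysis

The proofs follow the order of the statements above.

### Proof of Lemma 1

(a) By (1) in each coordinate, $\|\partial_ip\|_B\le2m^2\|p\|_B/s$. So $p$ varies on a subcube by at most $2dm^2\|p\|_B/q=\|p\|_B/2$. The probe in a subcube where $|p|$ attains its maximum therefore has $|A_Qp|\ge\|p\|_B/2$.

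It follows that $(A_Qp)_Q\mapsto\Lambda p$ is a well-defined functional of norm at most $2a$ on a subspace of $(\mathbb R^{q^d},\|\cdot\|_\infty)$. A Hahn–Banach extension gives $w$.

(b) We have $\|g\|_k\le1$, and $|A_Qg|\le\sigma/\sqrt n$ for each probe. By (a), every $p\in\Pi_m$ satisfies
$$\|p\|_B\le2\sigma/\sqrt n+2\|g-p\|_B.\tag{4}$$
Extend $g$ to $\mathbb R^d$ with the same norm.

*Matérn.* By (G1), Cauchy–Schwarz and $1<\nu<m+1$, the Fourier transform satisfies
$$\int_{|\omega|>1/s}|\omega|^j|\hat g|\le Cs^{\nu-j}\quad(j=0,1),\qquad\int_{|\omega|\le1/s}|\omega|^{m+1}|\hat g|\le Cs^{\nu-m-1}.$$
Let $p$ be the degree-$m$ Taylor polynomial, at the centre of $B$, of the part of $g$ with frequencies $|\omega|\le1/s$. Then $\|g-p\|_B+s\|\nabla(g-p)\|_B\le Cs^\nu$. Now use (4) and $s\|\nabla p\|_B\le C\|p\|_B$.

*SE.* The spectral measure is the law of $\omega\sim\mathcal N(0,\ell^{-2}I)$. By the reproducing property and Hölder's inequality, every $j$th derivative of $g$ along unit vectors is bounded by $(\mathbb E\omega_1^{2j})^{1/2}\le(\sqrt2/\ell)^j\sqrt{j!}$. The degree-$m$ Taylor polynomial $p$ of $g$ at $0$ thus satisfies
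$$\|g-p\|_{\mathcal X}+\|\nabla(g-p)\|_{\mathcal X}\le C^m/\sqrt{m!}=N^{-3/2+o(1)}\le1/N.$$
The bound on $\|p\|_{\mathcal X}$ follows from (4) and $n\le N$. ∎

### Proof of Lemma 2

Let $e$ be a centred GP on a cube $B$ of side $s$, with $\operatorname{sd}e(x)\le a$ and $\operatorname{sd}(e(x)-e(y))\le a|x-y|/s$. Comparison with $(a/s)\langle Z,x\rangle$ by (G3) gives $\mathbb E\max_Be\le da$. The Borell–TIS inequality then gives $\mathbb P(\|e\|_B>(d+u)a)\le2e^{-u^2/2}$ for $u>0$.

Apply this conditionally on the history to $e=f-\mu$. By (2), Lemma 1(b) and (1), we may take $a=Cs_j^\nu$ on each cube of $\mathcal A_j$, and $a=Cm^{d+2}/\sqrt N$ for SE. So the bound in $\xi$ fails on a given cube with conditional probability at most $2e^{-cL^2}$. At most $N$ cubes are examined, and $2Ne^{-cL^2}\le N^{-2}$. ∎

### Proof of Proposition 1

We absorb the perturbation by stretching the domain.

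Both kernels are scale mixtures $k(x,y)=\int e^{-a|x-y|^2}\lambda(da)$, with $\lambda$ a probability measure on $(0,\infty)$. Hence $\mathbb E(f(x)-f(y))^2=\psi(|x-y|^2)$, where $\psi$ is increasing and concave, $\psi(0)=0$, and $c_0:=\psi'(4d)>0$. Put $\kappa=\mathcal E(\gamma)/(2c_0)$.

If $\kappa>1$, then $|\gamma(t)-\gamma(0)|\le\sqrt{\mathcal E(\gamma)}$ gives $\mathbb EM(X_\gamma)\le d\sqrt{\mathcal E(\gamma)}\le C\mathcal E(\gamma)$, which suffices.

Suppose $\kappa\le1$. Define
$$\tau(t)=t+\frac1{2c_0}\int_0^t\gamma'^2,\qquad T(x)=(\tau(x_1),\dots,\tau(x_d)).$$
Then $T(\mathcal X)=[0,1+\kappa]^d$. For $t>t'$, Cauchy–Schwarz gives
$$(\tau(t)-\tau(t'))^2\ge(t-t')^2+\frac{t-t'}{c_0}\int_{t'}^t\gamma'^2\ge(t-t')^2+\frac{(\gamma(t)-\gamma(t'))^2}{c_0}.$$
Since $|Tx-Ty|^2\le4d$ and $\psi'\ge c_0$ on $(0,4d]$,
$$\psi(|Tx-Ty|^2)\ge\psi(|x-y|^2)+\sum_i(\gamma(x_i)-\gamma(y_i))^2.$$
By (G3), $\mathbb EM(f+X_\gamma)\le\mathbb EM(f\circ T)=\mathbb EM\big(f((1+\kappa)\,\cdot)\big)$. Concavity gives $\psi((1+\kappa)^2t)\le(1+\kappa)^2\psi(t)$. A second use of (G3) bounds the last expectation by $(1+\kappa)\mathbb Ef^*$. ∎

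### Proof of Proposition 2

We have
$$\begin{aligned}\mathbb E\max_Uf&\le\mathbb EM(\mu_N+X_\gamma)&&\text{by (3) and (G3), given }\mathcal F_N\\&\le\tfrac12\mathbb EM(\mu_N)+\tfrac12\mathbb EM(\mu_N+2X_\gamma)&&\text{by convexity of }M\\&\le\tfrac12\mathbb EM(\mu_N)+\tfrac12\mathbb EM(f+2X_\gamma)&&\text{by Jensen, given }(\mathcal F_N,Z)\\&\le\tfrac12\mathbb EM(\mu_N)+\tfrac12\mathbb Ef^*+C\mathcal E(\gamma)&&\text{by Proposition 1.}\end{aligned}$$
Rearranging gives the claim. ∎

### Proof of Lemma 3

Take $\gamma(t)=2\Delta t/s$. Given $f$, let $x$ be a maximiser and $y$ a point of $\mathcal X_\Delta$ farthest from $x$. Then
$$M(f+X_\gamma)\ge f^*+X_\gamma(x)+\big(X_\gamma(y)-X_\gamma(x)-\Delta\big)_+.$$
The middle term has conditional mean zero. If $\operatorname{diam}\mathcal X_\Delta\ge s$, then $|y-x|\ge s/2$, so the last term has conditional mean at least $\Delta\,\mathbb E(Z_1-1)_+$. Proposition 1 now gives $c\Delta\,\mathbb P(\operatorname{diam}\mathcal X_\Delta\ge s)\le C\Delta^2/s^2$. Letting $\Delta\to0$ and then $s\to0$ gives uniqueness. ∎

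### Proof of Lemma 4

We use induction on $p$, for all $\kappa$ at once. The case $p=0$ is trivial.

Fix $\phi\in C_c^\infty((-1,1)^d)$ with $0\le\phi\le1$ and $\phi=1$ on $[-\frac12,\frac12]^d$. For a dyadic cube $B$ of side $s$ and centre $x_B$, let $g_B=2\Delta\,\phi((\cdot-x_B)/s)$ and $B^+=x_B+(-s,s)^d$. With $\lambda=\log(e/s)\ge1$, (G1) gives $\|g_B\|_k^2\le C_1\kappa^2/\lambda$.

If $B$ meets $\mathcal X_\Delta$, then $M(f+g_B)\ge f^*+\Delta$, so all maximisers of $f+g_B$ lie in $B^+$. Also, every $\Delta$-optimal point of $f$ is $3\Delta$-optimal for $f+g_B$. By (G4),
$$\mathbb EV(\Delta,s)^p=\sum_B\mathbb E\big[\mathbf 1\{B\cap\mathcal X_\Delta\ne\emptyset\}V(\Delta,s)^{p-1}\big]\le\sum_B\mathbb E\big[\mathbf 1\{x^*\in B^+\}V(3\Delta,s)^{p-1}e^{W(g_B)}\big].$$

Put $t=2C_1\kappa^2+dp$. For $W=W(g_B)$,
$$\mathbb E[e^W\mathbf 1\{W>t\}]\le e^{-\lambda t}\,\mathbb Ee^{(1+\lambda)W}\le e^{-\lambda t+2C_1\kappa^2\lambda}\le s^{dp}.$$
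There are $s^{-d}$ cubes, so $V\le s^{-d}$. Each point lies in at most $2^d$ of the sets $B^+$. Splitting each expectation at $W=t$ therefore gives
$$\mathbb EV(\Delta,s)^p\le2^de^t\,\mathbb EV(3\Delta,s)^{p-1}+1.$$
The induction hypothesis with $3\kappa$ finishes the proof. ∎

### Proof of Lemma 5

Let $\bar V$ be the maximum of $V(4Ls_j^\nu,s_j)$ over the $O(L)$ levels with $s_j\ge1/N$. These include all executed levels.

For such a level, take a power of two $s\in[L^2s_j,2L^2s_j)$. If $s>1$, the level has at most $(2L^2)^d$ cubes. Otherwise
$$V(4Ls_j^\nu,s_j)\le(2L^2)^d\,V(4Ls_j^\nu,s),\qquad4Ls_j^\nu\le4s^\nu/L\le4s^\nu/\sqrt{\log(e/s)}.$$
By Lemma 4, $\mathbb E\bar V^p\le C_pL^{2dp+1}$ for every $p$.

Work on $\xi$, and suppose $x^*\in\bigcup\mathcal A_j$. At level $j$,
$$\mu(x^*)\ge f^*-Ls_j^\nu\ge f(z)-Ls_j^\nu\ge\mu(z)-2Ls_j^\nu.$$
So a cube containing $x^*$ is kept, and by induction this holds at every executed level. Since $\mu(z)\ge\mu(x^*)$, we also get $f(z)\ge f^*-2Ls_j^\nu$, and every kept cube meets $\mathcal X_{4Ls_j^\nu}$. Hence $|\mathcal A_{j+1}|\le2^d\bar V$.

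Let $J$ be the last executed level. Level $J+1$ did not fit in the budget, so
$$N/2<\sum_{j\le J+1}2^d\bar Vq^d\lceil s_j^{-2\nu}\rceil\le C\bar Vs_J^{-2\nu}.$$
Thus $f^*-f(z)\le CL\sqrt{\bar V/N}$ on $\xi$. The tail bound follows from Lemma 2 and Markov's inequality for a large moment of $\bar V$.

For the mean, use $\mathbb E\sqrt{\bar V}\le CL^{d+1/2}$ on $\xi$. On $\xi^c$, use the following consequence of Cauchy–Schwarz:
$$\mathbb E\big[2\|f\|_{\mathcal X}\mathbf 1_E\big]\le C/N\quad\text{whenever }\mathbb P(E)\le CN^{-2}.\tag{5}$$
∎

### Proof of Lemma 6

**(a)** Put $\alpha=4\eta$ and $\bar r=r^{1-\eta}$. By Lemma 3, $\mathbb P(\operatorname{diam}\mathcal X_\Delta\ge\bar r)\le Cr^{\nu-2+\eta}$. It remains to bound the probability that some $y\in\mathcal X_\Delta$ has $r\le|y-x^*|\le\bar r$.

By (G1) and (G5), write
$$f(x)=f_0(x)+\langle a,x\rangle-\zeta|x|^2/2,$$
where $(a,\zeta)\in\mathbb R^{d+1}$ is Gaussian with bounded density and is independent of $f_0$. By (G2), outside an event of probability $Ce^{-cL^2}$, each of $\|f_0\|_{C^{2,\alpha}}$, $|a|$ and $|\zeta|$ is at most $L$. Fix such an $f_0$. We bound the Lebesgue measure of the offending $(a,\zeta)$ in this range.

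*Change of variables.* Fix one of the $3^d$ relatively open faces $F$ of $\mathcal X$, counting the interior as a face. Let $I$ be its free coordinates and $J$ the others. If $x\in F$ maximises $f$, then $u=\nabla f(x)$ has $u_I=0$, and
$$\langle u,y-x\rangle=-\sum_{i\in J}|u_i||y_i-x_i|\quad(y\in\mathcal X),\qquad a=u-\nabla f_0(x)+\zeta x.$$
For fixed $\zeta$, the second formula defines a $C^1$ map $(x,u_J)\mapsto a$ from $F\times\mathbb R^J$ to $\mathbb R^d$. Its derivative is block triangular with determinant $\det H$, where $H=-\nabla^2_{II}f(x)$. An empty determinant equals $1$. At a maximiser, $H$ is positive semidefinite.

Call $(x,u_J,\zeta)$ *bad* if the corresponding $(a,\zeta)$ is in range, $x$ maximises the corresponding $f$, and some $y\in\mathcal X_\Delta$ has $r\le|y-x|\le\bar r$. By the area formula and Fubini's theorem, the face $F$ contributes measure at most
$$\int_{\text{bad}}\det H\;dx\,du_J\,d\zeta.\tag{6}$$
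Bad triples have $|u|\le CL$ and $\|H\|\le CL$.

*Few values of $\zeta$ are bad.* Fix $(x,u_J)$. Then
$$f(y)-f(x)=\big[f_0(y)-f_0(x)+\langle u-\nabla f_0(x),y-x\rangle\big]-\zeta|y-x|^2/2,$$
and the bracket does not depend on $\zeta$. The maximum of this expression over $\{y\in\mathcal X:r\le|y-x|\le\bar r\}$ decreases in $\zeta$ at rate at least $r^2/2$. For a bad triple it lies in $[-\Delta,0]$. So the bad values of $\zeta$ lie in an interval of length $2\Delta/r^2$.

*Either $\det H$ or a normal derivative is small.* For a bad triple, put $v=y-x$. Taylor's formula gives
$$-\Delta\le-\sum_{i\in J}|u_i||v_i|-\tfrac12v_I^\top Hv_I+C_1L|v||v_J|+C_1L|v|^{2+\alpha}.$$
Suppose $|u_i|\ge(C_1L+1)\bar r$ for all $i\in J$. Since $r\le|v|\le\bar r$, we obtain
$$|v_J|^2+\tfrac12v_I^\top Hv_I\le\delta|v|^2,\qquad\delta:=\Delta/r^2+C_1L\bar r^\alpha.$$
Here $\delta\le CLr^{3\eta}<1$, because $\nu-2\ge8\eta$ and $\eta\le1/8$. It follows that $v_I\ne0$ and that $H$ has an eigenvalue at most $2\delta$. Hence $\det H\le CL^d\delta$.

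Otherwise some $u_i$ with $i\in J$ lies in an interval about zero of length $CL\bar r\le CLr^{3\eta}$, and $\det H\le CL^d$.

Adding the two cases, (6) is at most
$$CL^{2d+1}\,\frac\Delta{r^2}\,r^{3\eta}=CL^{2d+1}r^{\nu-2+2\eta}\le Cr^{\nu-2+\eta}.$$
Summing over the faces proves (a).

**(b)** Cut $\mathcal X$ into equal closed cubes with side between $c_1r^2/2$ and $c_1r^2$, where $c_1$ is a small constant. There are at most $Cr^{-6d}$ triples of cubes. Fix a triple $B_0,B_1,B_2$ that admits points $a_j\in B_j$ at mutual distances at least $r$, and fix such points. For $i=1,2$, set
$$g_i(x)=\frac{k(x,0)}{k(a_i,0)}\prod_{j\in\{0,1,2\}\setminus\{i\}}\frac{\langle x-a_j,a_i-a_j\rangle}{|a_i-a_j|^2}.$$
Then $g_i(a_j)=\mathbf 1\{i=j\}$. Each $g_i$ is $k(\cdot,0)$ times a quadratic with coefficients $O(r^{-2})$. So $\|g_i\|_k+\|\nabla g_i\|_{\mathcal X}\le Cr^{-2}$ by (G1). For $c_1$ small enough, $|g_i-\mathbf 1\{i=j\}|\le1/8$ on $B_j$.

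By (G5), write $f=f_0+\zeta_1g_1+\zeta_2g_2$, where $\zeta$ has density at most $Cr^{-4}$. Given $f_0$, define $\Phi_i(\zeta)=\max_{B_i}f-\max_{B_0}f$. For any $\zeta,\zeta'$,
$$|\Phi_i(\zeta)-\Phi_i(\zeta')-(\zeta_i-\zeta_i')|\le\tfrac14\|\zeta-\zeta'\|_1\le\tfrac12\|\zeta-\zeta'\|_\infty.$$
So the set $\{\zeta:\|\Phi(\zeta)\|_\infty\le\Delta\}$ has sup-norm diameter at most $4\Delta$, and probability at most $C\Delta^2r^{-4}$. If all three cubes meet $\mathcal X_\Delta$, then $\zeta$ lies in this set. A union bound over triples proves (b). ∎

### Proof of Lemma 7

**Matérn.** Take $\eta$ and $\Delta=N^{-1/2+\eta/(2\nu)}$ from Lemma 6(a). By Lemma 5, $\mathbb P(z\notin\mathcal X_\Delta)\le CN^{-2}$. If $z\in\mathcal X_\Delta$, the loss $f^*-\max_Uf$ is at most $\Delta$, and it is zero unless $|z-x^*|>r$. By (5) and Lemma 6(a),
$$\mathbb E[f^*-\max_Uf]\le C/N+C\Delta r^{\nu-2+\eta}\le Cr^{2\nu-2}=C\varepsilon_N.$$

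Apply Lemma 1(b) to the cube $U$, noting that $N^{-1/2}=r^\nu$. It gives $\|\nabla g\|_U\le Cr^{\nu-1}$ for all $g\in\mathcal G_N$. By (2), condition (3) holds with $\gamma(t)=Cr^{\nu-1}t$, and $\mathcal E(\gamma)\le C\varepsilon_N$.

**SE, cost of restricting to $U$.** On $\xi$ we have $x^*\in\hat{\mathcal X}\subset\mathcal X_{\Delta_{\rm SE}}$, so the loss is at most $\Delta_{\rm SE}$. If in addition $x^*\notin U$, then $|z-z'|\ge|z-x^*|>r$ and $|z'-x^*|>r$. Thus $z,z',x^*$ form a triple as in Lemma 6(b). With Lemma 2 and (5),
$$\mathbb E[f^*-\max_Uf]\le C/N+C\Delta_{\rm SE}^3r^{-6d-4}\le C/N.$$

**SE, contrasts on $U$.** Define a weight and a metric by
$$b(t)=\frac m{\sqrt{t(1-t)+m^{-2}}},\qquad D(x,y)=\sum_i\Big|\int_{x_i}^{y_i}b\,\Big|.$$
Then $1\le b\le m^2$ and $\int_0^1b^2\le Cm^2\log m$. Also $b(t)\le\sqrt2\,b(t')$ whenever $|t-t'|\le m^{-2}$. By (1), every $p\in\Pi_m$ satisfies $|\partial_ip(x)|\le3b(x_i)\|p\|_{\mathcal X}$, and hence $|p(x)-p(y)|\le3D(x,y)\|p\|_{\mathcal X}$. By Lemma 1(a), the weight vectors of the second phase have $\ell_1$ norms at most $6b(z_i)$, $6b(z_i')$ and $6D(z,z')$ respectively.

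Fix $g\in\mathcal G_N$ and take $p$ from Lemma 1(b), so that $\|p\|_{\mathcal X}\le Cm^d/\sqrt N$. Let $n_Q$ be the total number of samples of $Q$. Each probe was sampled in the first phase, so $n_Q\ge N|w_Q|/((4d+2)\|w\|_1)$ for each weight vector $w$. Cauchy–Schwarz gives
$$\Big|\sum_Qw_QA_Qp\Big|\le\Big(\sum_Q\frac{w_Q^2}{n_Q}\Big)^{1/2}\Big(\sum_Qn_Q(A_Qg)^2\Big)^{1/2}+\frac{\|w\|_1}N\le\frac{C\|w\|_1}{\sqrt N}.$$
Thus $|\partial_ip(z)|\le Cb(z_i)/\sqrt N$, and likewise at $z'$. Since $\|\nabla(g-p)\|_{\mathcal X}\le1/N$, we also get
$$|g(z)-g(z')|\le CD(z,z')/\sqrt N.\tag{7}$$

Two uses of (1) bound the second derivatives of $p$ by $Cm^{d+4}/\sqrt N$. Hence
$$|\partial_ig(x)|\le Cb(x_i)/\sqrt N\quad\text{if }x\in\mathcal X\text{ is within }2m^2r=2m^{-d-4}\text{ of }z\text{ or }z'.\tag{8}$$

We claim that $|g(x)-g(y)|\le CD(x,y)/\sqrt N$ for all $x,y\in U$. If $|x-y|\le m^2r$, this follows by integrating (8) along the segment. Otherwise we may assume $|x-z|\le r$ and $|y-z'|\le r$. Then
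$$D(x,z),\,D(y,z')\le\sqrt d\,m^2r\le\sqrt d\,D(x,y),$$
so $D(z,z')\le CD(x,y)$. Apply the first case to $(x,z)$ and $(z',y)$, and add (7). This proves the claim.

By (2), condition (3) holds with $\gamma(t)=CN^{-1/2}\int_0^tb$. Finally, $\mathcal E(\gamma)\le Cm^2(\log m)/N\le C\varepsilon_N$. ∎

### Proof of Theorem 1

Let $\hat x\in\hat Q$ maximise $\mu_N$. Then $\mathbb Ef(\hat x)=\mathbb EM(\mu_N)$ and $|A_{\hat Q}f-f(\hat x)|\le\|\nabla f\|_{\mathcal X}/N$. By (G2),
$$\mathbb ER_N\le\mathbb E[f^*-M(\mu_N)]+C/N.$$
For SE and for $\nu>2$, apply Proposition 2 and Lemma 7. For $1<\nu\le2$, use $\mathbb EM(\mu_N)\ge\mathbb E\mu_N(z)=\mathbb Ef(z)$ and Lemma 5. ∎

### Proof of Lemma 8

Consider the stationary field on $\mathcal Y=[-2,2]^d$. Let $E$ be the event that its maximum over $\mathcal Y$ is attained at some $x^\circ\in[-1,1]^d$, and that the $\beta$-Hölder seminorm of $\partial_1f$ on $\mathcal Y$ is at most $\Gamma_0$.

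The function $k(\cdot,0)$ has its unique maximum at $0$. It belongs to the RKHS, and hence to the support of the law of $f$ in $C(\mathcal Y)$. Together with (G2), this gives $\mathbb P(E)>0$ for large $\Gamma_0$.

Suppose $E$ holds and $x^\circ-a\in B$. Then $a\in[-2,1]^d$ and $\mathcal X+a\subset\mathcal Y$. So $x^\circ-a$ maximises $f(\cdot+a)$ over $\mathcal X$, and $\Gamma(f(\cdot+a))\le\Gamma_0$. By stationarity and uniqueness of the maximiser, for each fixed $a$,
$$\mathbb P(x^*\in B,\ \Gamma(f)\le\Gamma_0)\ge\mathbb P(E,\ x^\circ-a\in B).$$
Integrating over $a\in[-2,1]^d$ gives the claim with $c=3^{-d}\mathbb P(E)$. ∎

### Proof of Lemma 9

If $\|g\|_{\mathcal X}\le1$ and $\|g\|_k^2\le CN$, then $cg/\sqrt N\in\mathcal G_N$ for every design. By (2), such a $g$ gives $v(x)\ge c|\partial_1g(x)|/\sqrt N$.

*Matérn.* Take $g=\phi((\cdot-x)/r)$ for a fixed $\phi\in C_c^\infty$ with $|\phi|\le1$ and $\partial_1\phi(0)\ne0$. By (G1), $\|g\|_k^2\le Cr^{-2\nu}=CN$. So $v(x)\ge c/(r\sqrt N)=cr^{\nu-1}$.

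*SE.* Write $1-2x_1=\cos\vartheta$ with $\vartheta\in(0,\pi)$. Then $\sin\vartheta=2\sqrt{x_1(1-x_1)}\ge n^{-1/2}$, and
$$\sum_{j=n+1}^{2n}\sin^2j\vartheta\ge\frac n2-\frac1{2\sin\vartheta}\ge\frac n4.$$
Choose $j\in(n,2n]$ with $|\sin j\vartheta|\ge1/2$. Put $g(y)=k(y,0)\,T_j(1-2y_1)$, where $T_j$ is the Chebyshev polynomial. Then $\|g\|_{\mathcal X}\le1$.

The coefficients of $T_j(1-2t)$ alternate in sign, so their absolute values sum to $T_j(3)\le6^j$. By (G1) and $j\le L/(2\log L)$,
$$\|g\|_k\le(6\max(1,\ell))^j\sqrt{j!}\le N^{1/4+o(1)}.$$
Finally,
$$|\partial_1g(x)|\ge k(x,0)\frac{j|\sin j\vartheta|}{\sqrt{x_1(1-x_1)}}-C\ge\frac{cn}{\sqrt{x_1}}.\qquad∎$$

### Proof of Theorem 2

Draw $\hat x$ from the recommended measure using independent randomness. Let $\mathcal F$ be the history together with $\hat x$. The posterior is unchanged, and $\mathbb ER_N=\mathbb E[f^*-f(\hat x)]$.

We may assume $\mathbb ER_N\le N^{-1/2}$, since otherwise the theorem holds. Markov's inequality and Lemma 3 with $\Delta=N^{-1/4}$ then give
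$$\mathbb P(|\hat x-x^*|\ge t)\le CN^{-1/4}t^{-2},\qquad0<t\le1.\tag{9}$$

Let $s$ be $\mathcal F$-measurable with $0\le s\le\min(\hat x_1,1-\hat x_1)$. Moving from $\hat x$ by $s$ in the uphill direction of the first coordinate shows that $f^*-f(\hat x)\ge s|\partial_1f(\hat x)|-\Gamma(f)s^{1+\beta}$. The expected absolute value of a Gaussian variable is at least half its standard deviation. Therefore
$$\mathbb E[f^*-f(\hat x)\mid\mathcal F]\ge\tfrac12s\,v(\hat x)-s^{1+\beta}\,\mathbb E[\Gamma(f)\mid\mathcal F].\tag{10}$$

**Matérn.** Lemma 8 gives $\mathbb P(x_1^*\in[\frac38,\frac58])\ge c$. By (9), $\mathbb P(\hat x_1\in[\frac14,\frac34])\ge c$. Take $s=s_0\mathbf 1\{\hat x_1\in[\frac14,\frac34]\}$ with a deterministic $s_0\le1/4$. Then (10), Lemma 9 and (G2) give
$$\mathbb ER_N\ge cs_0r^{\nu-1}-Cs_0^{1+\beta}.$$
Choosing $s_0$ to be a small multiple of $r^{(\nu-1)/\beta}$ yields $\mathbb ER_N\ge cr^{(\nu-1)(1+\beta)/\beta}$.

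For $\nu>2$ we have $\beta=1$, and this is $c\varepsilon_N$. For $\nu\le2$, the exponent of $r$ tends to $\nu$ as $\beta\uparrow\nu-1$. Since $r^\nu=N^{-1/2}$, this proves the second claim.

**SE.** Here $\beta=1$. Put $\bar\Gamma=1+\mathbb E[\Gamma(f)\mid\mathcal F]$. We first show that
$$\bar\Gamma\cdot\mathbb P(\Gamma(f)\le\Gamma_0\mid\mathcal F)\le C.\tag{11}$$
Let $e=f-\mu_N$ and $\Gamma_1=\mathbb E\Gamma(f)$. For a fixed design, $e$ and $\mu_N$ are independent and centred, so Jensen's inequality gives $\mathbb E\Gamma(e)\le\Gamma_1$. The conditional law of $e$ depends only on the realised design. Hence $\mathbb E[\Gamma(e)\mid\mathcal F]\le\Gamma_1$, and $\bar\Gamma\le1+\Gamma_1+\Gamma(\mu_N)$. Moreover,
$$\Gamma(\mu_N)\mathbf 1\{\Gamma(f)\le\Gamma_0\}\le\Gamma_0+\Gamma(e).$$
Taking conditional expectations proves (11) with $C=1+\Gamma_0+2\Gamma_1$.

Let $a=c\,n(N\hat x_1)^{-1/2}$ if $1/n\le\hat x_1\le3/4$, and $a=0$ otherwise. By Lemma 9 we can choose $c$ so that $v(\hat x)\ge2a$. Take $s=a/(2\bar\Gamma)$, which is admissible because $a\le cn^{3/2}/\sqrt N\le1/n$. By (10) and (11),
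$$\mathbb ER_N\ge\mathbb E\frac{a^2}{4\bar\Gamma}\ge\frac{cn^2}N\,\mathbb E\left[\frac{\mathbf 1\{1/n\le\hat x_1\le3/4,\ \Gamma(f)\le\Gamma_0\}}{\hat x_1}\right].$$

If $x_1^*\in[2/n,1/2]$ and $|\hat x-x^*|<1/n$, then $\hat x_1\in[1/n,3/4]$ and $\hat x_1\le2x_1^*$. By Lemma 8 and (9), the last expectation is at least
$$c\int_{2/n}^{1/2}\frac{dt}t-\frac n4\,\mathbb P(|\hat x-x^*|\ge1/n)\ge c\log(n/4)-Cn^3N^{-1/4}\ge c\log n.$$
Thus $\mathbb ER_N\ge cn^2(\log n)/N\ge c\,\varepsilon_N$. ∎

### Proof of Corollary 1

Since $R_N\ge0$, the probability bound follows from Theorem 1 and Markov's inequality.

A probe of a cube of side $s$ has depth at most $\log(q/s)/\log(1/\rho)+O(1)$. For Matérn kernels, $q$ is constant and every cube used has $s\ge N^{-1/(2\nu)}$. For SE, $s=1$ and $q\le CL^2$. ∎
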